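# A SHORT PROOF OF LUU'S ESTIMATES FOR THE ROCKAFELLAR DERIVATIVE OF MARGINAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** D. V. Luu estimated the Rockafellar derivative of $\varphi_F(x)=\inf\{f(x,y)\mid y\in F(x)\}$ when $y$ is finite-dimensional and the minimizers have a locally bounded selection. One of his theorems treats a Lipschitz $f$. The other treats a directionally Lipschitz $f$ and two constraints satisfying a hypertangency condition. We derive both from one short argument that uses only the definitions. The first theorem is obtained without its lower semicontinuity assumption.

## 1. Introduction

This note concerns the marginal function

$$\varphi_F(x)=\inf\{f(x,y)\mid y\in F(x)\},\tag{1.1}$$

where $X,Y$ are real normed spaces, $f$ is an extended-real-valued function on $X\times Y$, and $F$ is a set-valued map from $X$ into $Y$.

For locally Lipschitz $\varphi_F$, generalized gradients were estimated by Hiriart-Urruty [4] and, more recently, by Bouza, Quintana and Tammer [2]. For other subdifferentials and derivatives see Thibault [9] and Benko and Mehlitz [1]. Tangent cone methods for such calculus rules were developed by Rockafellar [7], [8] and by Ward and Borwein [10]. Luu [6, Theorems 2.1 and 3.1] estimated the Rockafellar derivative without assuming $\varphi_F$ to be Lipschitz. He proves the two theorems separately. The second proof rests on two results of Rockafellar, in the form given in [3]:

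- the equality $f^+=f^\uparrow$ in the directions in which $f$ is directionally Lipschitz [3, Theorem 2.9.5];
- the rule for the tangent cone to an intersection [3, Corollary 2 of Theorem 2.9.8].

The proof below needs neither result, nor the identification of hypertangents with interior points of the tangent cone. We tilt the given direction by one small vector $d$, which controls the second constraint and the objective at the same time. The tilt never has to be removed, because the definition of the Rockafellar derivative already allows the direction to vary in a ball.

Two ingredients are borrowed. Lifting a sequence to minimizers and extracting a convergent subsequence is the method of [4] and [6]; see also [2, Lemma 3.6], which has an estimate of the same sup-inf form in the unconstrained Lipschitz case. Following a tangent step by a hypertangent step is Rockafellar's device [7], [8]. Our contribution is to combine them directly, so that the intermediate calculus disappears.

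Section 2 contains the argument. In Section 3 we check that Luu's two theorems, with their original hypotheses, are special cases. Section 4 recovers his optimality condition, and is the only place where outside results are used.

## 2. An estimate of the Rockafellar derivative of $\varphi_F$

We first fix the definitions, which are those of [3] and [6]. The space $Z=X\times Y$ carries the maximum norm, and $B$ denotes an open unit ball.

**DEFINITION 2.1.** Let $g$ be an extended-real-valued function on a normed space, finite at $z$. Write $(z',\alpha)\downarrow_g z$ when $g(z')\le\alpha\in\mathbb R$, $z'\to z$ and $\alpha\to g(z)$. Put

$$g^\uparrow(z;v)=\sup_{\varepsilon>0}\ \limsup_{\substack{(z',\alpha)\downarrow_g z\\ \lambda\downarrow0}}\ \inf_{w\in v+\varepsilon B}\frac{g(z'+\lambda w)-\alpha}{\lambda},\tag{2.1}$$

$$g^+(z;v)=\limsup_{\substack{(z',\alpha)\downarrow_g z\\ w\to v,\ \lambda\downarrow0}}\frac{g(z'+\lambda w)-\alpha}{\lambda}.\tag{2.2}$$

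The first quantity is the *Rockafellar derivative*. We call $g$ *directionally Lipschitz* at $z$ with respect to $v$ if $g^+(z;v)<+\infty$, and denote the set of such $v$ by $D_g(z)$.

**DEFINITION 2.2.** Let $z$ lie in the closure of a set $C$. The *Clarke tangent cone* $T_C(z)$ consists of the vectors $v$ such that, whenever $z_n\in C$, $z_n\to z$ and $\lambda_n\downarrow0$, there are $v_n\to v$ with $z_n+\lambda_nv_n\in C$. A vector $e$ is *hypertangent* to $C$ at $z$ if, for some $\delta>0$, we have $z'+\lambda w\in C$ for all $z'\in C\cap(z+\delta B)$, $w\in e+\delta B$ and $0<\lambda<\delta$.

Positive multiples of tangent or hypertangent vectors are of the same kind, and $g^+(z;sv)=s\,g^+(z;v)$ for $s>0$. Two further facts are read off the definitions.

(a) *A sum of two vectors of $T_C(z)$ lies in $T_C(z)$.* After a step along the first vector, the points are again in $C$ and tend to $z$, so we can step along the second.

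(b) *If $g^\uparrow(z;v)<a\in\mathbb R$, $(z_n,\alpha_n)\downarrow_g z$ and $\lambda_n\downarrow 0$, there are $v_n\to v$ with $g(z_n+\lambda_nv_n)\le\alpha_n+a\lambda_n$ for large $n$.* By (2.1), the set of solutions $v_n$ of this inequality meets each ball $v+\varepsilon B$ for large $n$, so its distance from $v$ tends to $0$.

Let $F(x)=F_1(x)\cap F_2(x)$, and let $\mathcal F,\mathcal F_1,\mathcal F_2$ be the graphs of $F,F_1,F_2$. A single constraint is the case $F_2\equiv Y$. Put

$$M_F(x)=\{y\in F(x)\mid f(x,y)=\varphi_F(x)\}.$$

For a selection $\bar y$ of $M_F$ defined near $x_0$, let $\overline Y_0$ be the set of limits of the convergent sequences $\bar y(x_n)$ with $x_n\to x_0$. Constant sequences are allowed, so $\bar y(x_0)\in\overline Y_0$.

**THEOREM 2.1.** *Let $\varphi_F(x_0)$ be finite, and let $\bar y$ be a selection of $M_F$ near $x_0$ such that $\bar y(x_n)$ has a convergent subsequence whenever $x_n\to x_0$. At every $z\in\{x_0\}\times\overline Y_0$, assume that $f$ is finite and that*

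*(i) $T_{\mathcal F_1}(z)\cap\operatorname{int}T_{\mathcal F_2}(z)\cap D_f(z)\neq\emptyset$;*

*(ii) $\mathcal F_2$ has a hypertangent at $z$;*

*(iii) $f(z)=\varphi_F(x_0)$, or $f$ is continuous at $z$.*

*Then for every $h\in X$, with $\inf\emptyset=+\infty$,*

$$\varphi_F^\uparrow(x_0;h)\le\sup_{y\in\overline Y_0}\ \inf\big\{f^\uparrow(x_0,y;h,k)\ \big|\ (h,k)\in T_{\mathcal F_1}(x_0,y)\cap T_{\mathcal F_2}(x_0,y)\big\}.\tag{2.3}$$

**PROOF.** If (2.3) fails, let $c$ be a real number strictly between its two sides. By (2.1) there are $\varepsilon>0$, $(x_n,\alpha_n)\downarrow_{\varphi_F}x_0$ and $\lambda_n\downarrow0$ with

$$\varphi_F(x_n+\lambda_n\omega)>\alpha_n+c\lambda_n\qquad(\forall\,\omega\in h+\varepsilon B).\tag{2.4}$$

Along a subsequence, $z_n=(x_n,\bar y(x_n))$ converges to some $z\in\{x_0\}\times\overline Y_0$. We have $z_n\in\mathcal F_1\cap\mathcal F_2$ and $f(z_n)\le\alpha_n$. By (iii) we may assume that $(z_n,\alpha_n)\downarrow_f z$: in the first case this is already so, and in the second we lower $\alpha_n$ to $f(z_n)$, which preserves (2.4).

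By the choice of $c$, there are $v=(h,k)\in T_{\mathcal F_1}(z)\cap T_{\mathcal F_2}(z)$ and $a$ with $f^\uparrow(z;v)<a<c$. Take $d$ from (i), scaled down so that $\|d\|<\varepsilon$ and $f^+(z;d)<c-a$. Then take $e$ from (ii), scaled down so that $d-e\in T_{\mathcal F_2}(z)$. By (a) and (b) there are $w_n\to v+d$, $u_n\to v+d-e$ and $v_n\to v$ such that, for large $n$,

$$z_n+\lambda_nw_n\in\mathcal F_1,\qquad z_n+\lambda_nu_n\in\mathcal F_2,\qquad f(z_n+\lambda_nv_n)\le\alpha_n+a\lambda_n .$$

The first of these points, $p_n=z_n+\lambda_nw_n$, is reached from the other two by steps $\lambda_n(w_n-u_n)$ and $\lambda_n(w_n-v_n)$. Since $w_n-u_n\to e$, hypertangency gives $p_n\in\mathcal F_2$ for large $n$. Since $w_n-v_n\to d$ and $(z_n+\lambda_nv_n,\ \alpha_n+a\lambda_n)\downarrow_f z$, the inequality $f^+(z;d)<c-a$ gives $f(p_n)\le\alpha_n+c\lambda_n$ for large $n$.

Writing $w_n=(h_n,k_n)$, we obtain for large $n$

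$$\varphi_F(x_n+\lambda_nh_n)\le f(p_n)\le\alpha_n+c\lambda_n,\qquad h_n\in h+\varepsilon B,$$

the last because $\|d\|<\varepsilon$. This contradicts (2.4). ∎

## 3. The directionally Lipschitz and Lipschitz cases

In the two theorems of this section, $Y$ is finite-dimensional and $\bar y$ is a selection of $M_F$ bounded near $x_0$. The subsequence condition of Theorem 2.1 is then automatic.

**THEOREM 3.1** ([6, Theorem 3.1]). *Let $\overline Y_0\subset M_F(x_0)$. At every $z\in\{x_0\}\times\overline Y_0$, assume that $f$ is directionally Lipschitz with respect to all vectors of $\bigcap_{y\in\overline Y_0}T_{\mathcal F}(x_0,y)$, that $T_{\mathcal F_1}(z)\cap\operatorname{int}T_{\mathcal F_2}(z)\ne\emptyset$, and that $\mathcal F_2$ has a hypertangent. Then, for all $(h,k)\in\bigcap_{y\in\overline Y_0}\big(T_{\mathcal F_1}(x_0,y)\cap T_{\mathcal F_2}(x_0,y)\big)$,*

$$\varphi_F^\uparrow(x_0;h)\le\sup_{y\in\overline Y_0}f^\uparrow(x_0,y;h,k).$$

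**PROOF.** Here $\varphi_F(x_0)=f(z)$ is finite, so only condition (i) of Theorem 2.1 needs checking. Every tangent cone contains $0$, so $f^+(z;0)<+\infty$. The quotient in (2.2) is therefore bounded above for all small $w$ and $\lambda$ and all $(z',\alpha)\in\operatorname{epi}f$ near $(z,f(z))$. Thus $D_f(z)$ contains a ball about $0$, and hence a positive multiple of any vector of $T_{\mathcal F_1}(z)\cap\operatorname{int}T_{\mathcal F_2}(z)$. ∎

For $f$ Lipschitz near $z$, the Clarke derivative is

$$f^0(z;v)=\limsup_{z'\to z,\ \lambda\downarrow0}\frac{f(z'+\lambda v)-f(z')}{\lambda}.$$

**THEOREM 3.2** ([6, Theorem 2.1], without lower semicontinuity of $\varphi_F$). *Let $f$ be finite and Lipschitz near each point of $\{x_0\}\times\overline Y_0$. Then, for all $(h,k)\in\bigcap_{y\in\overline Y_0}T_{\mathcal F}(x_0,y)$,*

$$\varphi_F^\uparrow(x_0;h)\le\sup_{y\in\overline Y_0}f^0(x_0,y;h,k).$$

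**PROOF.** Use Theorem 2.1 with $F_1=F$ and $F_2\equiv Y$. The value $\varphi_F(x_0)=f(x_0,\bar y(x_0))$ is finite, the vector $0$ serves in (i) and (ii), and $f$ is continuous at each $z\in\{x_0\}\times\overline Y_0$. Finally, $f^\uparrow(z;v)\le f^0(z;v)$, as one sees by taking $w=v$ in (2.1) and using $\alpha\ge f(z')$. ∎

**REMARK 3.1.** Taking $F_1=F$ and $F_2\equiv Y$ in Theorem 3.1 gives [6, Remark 3.1]. Corollaries 2.1 and 3.1 of [6] then correspond to $\overline Y_0=\{\bar y(x_0)\}$.

**REMARK 3.2.** Like the proofs in [6], we allow $x_n=x_0$ in forming $\overline Y_0$. Excluding this would not affect Theorem 3.1, since $\bar y(x_0)$ could be redefined to be a point of the smaller set. It would make Theorem 3.2 false, even for lower semicontinuous $\varphi_F$. Indeed, let $X=Y=\mathbb R$, $f(x,y)=y$, $F(0)=\{0,1\}$, and $F(x)=\{1\}$ for $x\ne0$. At $x_0=0$ and $(h,k)=(1,0)$, the two sides would be $+\infty$ and $0$.

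The next fact, which goes back to Rockafellar [8], was not needed above. It is used in Section 4.

**PROPOSITION 3.1.** *If $g$ is finite at $z$ and $0\in D_g(z)$, then $g$ is Lipschitz near $z$.*

**PROOF.** There are $L,\rho>0$ such that the quotient in (2.2) is at most $L\rho$ whenever $\|w\|\le\rho$, $0<\lambda\le\rho$, and $(z',\alpha)\in\operatorname{epi}g$ is at distance at most $\rho$ from $(z,g(z))$. For such $(z',\alpha)$, writing $q=\lambda w$ with $\|w\|=\rho$ gives

$$g(z'+q)\le\alpha+L\|q\|\qquad(\|q\|\le\rho^2).\tag{3.1}$$

The choice $(z',\alpha)=(z,g(z))$ shows that $g<g(z)+\rho$ near $z$. Also $g>g(z)-\rho$ near $z$. Otherwise (3.1), with $\alpha=g(z)-\rho$ and $q=z-z'$, would give $\rho\le L\|z-z'\|$ for points $z'$ arbitrarily close to $z$. So $\alpha=g(z')$ is admissible in (3.1) for all $z'$ near $z$. ∎

**REMARK 3.3.** The hypotheses of Theorem 3.1 thus force $f$ to be Lipschitz near each $z\in\{x_0\}\times\overline Y_0$. Those of Theorem 2.1 do not. For example, they hold for $X=Y=\mathbb R$, $f(x,y)=y^{1/3}$, $F_1(x)=[x,\infty)$, $F_2\equiv\mathbb R$ and $x_0=0$, with $d=(-1,-1)$.

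## 4. An application

Let $X$ be a Banach space, $Y$ a finite-dimensional space, $\Omega\subset Y$ a closed set, and $J$ an extended-real-valued function on $Z$. The problem studied in [6] is

$$(P)\qquad\text{minimize } J(x,u)\quad\text{subject to}\quad u\in F(x),\ \ u\in\Omega .$$

Let $N_C(z)$ be the polar of $T_C(z)$, and put $\overline\partial J(z)=\{\zeta\in Z^*\mid\langle\zeta,v\rangle\le J^\uparrow(z;v)\ \ \forall v\in Z\}$. We use three standard results.

(A) For a closed subset of a finite-dimensional space, every interior point of the tangent cone is hypertangent [3, Corollary 1 of Theorem 2.5.8].

(B) If $J$ is Lipschitz near $z$, then $J^0(z;\cdot)$ is finite, sublinear and continuous [3, Proposition 2.1.1].

(C) If finitely many proper convex functions are finite at a common point, and all but possibly one are continuous there, then the subdifferential of their sum is the sum of their subdifferentials (Moreau–Rockafellar; see [5]).

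The following condition, which also follows from the calculus of [7], contains [6, Theorem 4.1]. The continuous selection assumed there is not required.

**THEOREM 4.1.** *Let $z_0=(x_0,u_0)$ be a local minimum of $(P)$. Assume that $J$ is directionally Lipschitz at $z_0$ with respect to $0$, and that $T_{\mathcal F}(z_0)\cap(X\times\operatorname{int}T_\Omega(u_0))\ne\emptyset$. Then*

$$(0,0)\in\overline\partial J(z_0)+N_{\mathcal F}(z_0)+\{0\}\times N_\Omega(u_0).\tag{4.1}$$

**PROOF.** By Proposition 3.1, $J$ is Lipschitz near $z_0$, say with constant $L$. Hence $D_J(z_0)=Z$. Also $J^\uparrow(z_0;\cdot)=J^0(z_0;\cdot)$, because replacing $w$ by $v$ in (2.1) changes the quotient by at most $L\varepsilon$.

Let $U$ be a neighbourhood of $z_0$ on which $z_0$ is optimal. Apply Theorem 2.1 with $\{0\}$ in place of $X$, with $Z$ in place of $Y$, and with

$$f=J,\qquad F_1(0)=\mathcal F\cap U,\qquad F_2(0)=X\times\Omega,\qquad \bar y(0)=z_0 .$$

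The two tangent cones are $T_1=T_{\mathcal F}(z_0)$ and $T_2=X\times T_\Omega(u_0)$. Conditions (i) and (iii) hold by assumption, and (ii) follows from (A). The left side of (2.3) is $0$, so $J^0(z_0;\cdot)\ge0$ on $T_1\cap T_2$.

The origin therefore minimizes the sum of $J^0(z_0;\cdot)$ and the indicator functions of the convex cones $T_1$ and $T_2$. By (B), rule (C) applies at any point of $T_1\cap\operatorname{int}T_2$. The subdifferentials of the three functions at the origin are the three terms of (4.1). ∎
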